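# The Price of Self-Selected Ties in Learning to Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for learning Plackett–Luce weights from ordered partitions assume that the sizes of the tied groups are fixed before a user forms her preferences. In rating and approval data, she chooses them afterwards. We let each user cut her ranking wherever she likes, provided that the ties meeting her top $p$ positions have size at most $M$. The weights are then not identifiable, even for $M=2$. With $n$ users and $d$ items, we show that in canonical scenarios the minimax mean squared error per item is of order $d/(np)+M/p^2$. Generalized rank-breaking attains this rate with no model of the ties. For moderate $M$, so does a surrogate that is evaluated in linear time. The lower bound rests on an exact coupling of two different Plackett–Luce models, under which the two rankings differ only inside short disjoint blocks.

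## 1 Introduction

The analysis of rank aggregation usually treats the format of the data as part of the experimental design. The analyst asks for a winner, a top-$p$ list, or tied groups of prescribed sizes, and only the content of the answer is random. Khetan and Oh (2016) introduced generalized rank-breaking for the last format. They motivate it with star ratings, and their theorems assume that the number and sizes of the groups are predetermined. A user who awards stars, however, decides for herself how many items get each grade. We ask how accurately the weights can be learned when users choose their own ties, and whether rank-breaking is still the right method.

**Problem formulation.** There are $d$ items, with utilities $\theta^*$ in
$$\Omega_b=\Big\{\theta\in\mathbb R^d:\ \sum_i\theta_i=0,\ |\theta_i|\le b\Big\},\qquad b>0 .$$
User $j\in[n]$ is offered a fixed set $S_j$ of $\kappa$ items. She draws independent exponential times with rates $e^{\theta_i^*}$, $i\in S_j$, and lists the items by increasing time. The result is a Plackett–Luce (PL) ranking $\sigma_j$. She then cuts $\sigma_j$ into consecutive *blocks* and reports the ordered partition, which hides the order within each block.

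Her *cutting rule* is unknown and arbitrary. It may depend on the identities of the items, on her times, on $\theta^*$ and on private randomness. Users act independently and may use different rules.

A report is **$(M,p)$-resolved** if every block that meets the top $p$ positions has at most $M$ items. Let $\mathcal C(M,p,\varepsilon)$ be the class of rules under which each user's report is $(M,p)$-resolved with probability at least $1-\varepsilon$. Throughout we assume
$$\kappa\ge 8,\qquad 2\le M\le 2p,\qquad p+M\le 3\kappa/4. \tag{1}$$
For example, approving between $p$ and $2p$ items corresponds to $M=2p$. A rating scale on which no grade goes to more than half of the items corresponds to $p=\kappa/4$ and $M=\kappa/2$. We study the minimax risk
$$\mathcal R(M,p,\varepsilon)=\inf_{\hat\theta}\ \sup_{\theta^*\in\Omega_b}\ \sup_{\mathcal C(M,p,\varepsilon)}\ \frac1d\,\mathbb E\|\hat\theta-\theta^*\|^2 .$$

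**Self-selected ties.** With predetermined sizes, the likelihood of a report is the total probability of the rankings consistent with it. This fails even for innocent cutting rules. Suppose that two items have rates $\lambda_1,\lambda_2$, and a user approves each item whose time is below a fixed $t$. The odds of approving only the first against approving only the second are $(e^{\lambda_1t}-1)/(e^{\lambda_2t}-1)$, not $\lambda_1/\lambda_2$.

Two guesses about the damage are natural. Each cut reveals an exact prefix of the ranking, so one might hope that small ties leave the weights identifiable. Alternatively, each position is uncertain by $M$ out of $p$, so one might expect a typical weight to be uncertain by $M/p$. Neither guess is correct. The root mean squared uncertainty is of order $\sqrt M/p$.

**Contribution.** We prove that generalized rank-breaking has error $O(d/(np)+M/p^2)$ under every rule that produces resolved reports, on any well-connected design. We give a matching lower bound by constructing two utility vectors that generate exactly the same distribution of reports. Finally, we show that for $M\le\kappa^{2/3}$ the optimal rate does not require evaluating the probability of a tied group at all.

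### 1.1 Related work

Error bounds for the PL model were proved by Hajek, Oh and Xu (2014), Seshadri, Ragain and Ugander (2020), and Han and Xu (2023). Those for ordered partitions are due to Khetan and Oh (2016). In all of these, the format of an observation does not depend on the latent ranking. Azari Soufiani, Parkes and Xia (2014) and Zhao and Xia (2018) characterize the consistent pairwise rank-breakings, where it is the analyst who discards information. J. Ma et al. (2021) evaluate the likelihood of an ordered partition by one-dimensional integration, a device used earlier in survival analysis by DeLong, Guirguis and So (1994). Henderson (2022) gives ties a parametric model of their own.

Heitjan and Rubin (1991) identified when a coarsening mechanism can be ignored. For rankings, the closest work is that of Ahmadi Fahandar, Hüllermeier and Couso (2017). They observe that unrestricted deletion of items makes estimation impossible. They therefore study deletions that depend on positions but not on items, and ask when the order of the weights can be recovered. We allow dependence on the items, restrict only the size of the ties, and obtain a rate for the weights.

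For mean estimation with data missing not at random, T. Ma et al. (2024) obtain minimax rates that, like ours, are the sum of a sampling term and a term due to selection. They also describe the attainable distributions by duality. Our lower bound starts from the duality of Strassen (1965). We verify its hypothesis by a differential inequality, borrowing from Aizenman and Grimmett (1991) the idea of comparing two derivatives through local modifications. We know of no earlier error bound, upper or lower, for the PL model under arbitrary self-selected ties.

## 2 Generalized rank-breaking

Following Khetan and Oh, each block $T$ other than the last defines an edge $e=(B,T)$, where $B$ is the set of items below $T$. Write $\lambda_i=e^{\theta_i}$, $\lambda_B=\sum_{i\in B}\lambda_i$ and $m=|T|$. Conditioning on the first time in $B$, the probability that $T$ precedes $B$ is
$$\mathbb P_\theta(e)=\int_0^\infty \lambda_Be^{-\lambda_Bt}\prod_{i\in T}\big(1-e^{-\lambda_it}\big)\,dt. \tag{2}$$

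If report $j$ is $(M,p)$-resolved, let $E_j$ be the set of its edges whose block meets the top $p$ positions. Otherwise let $E_j=\emptyset$. We call these edges *retained*. The estimator is
$$\hat\theta\in\arg\max_{\theta\in\Omega_b}\mathcal L(\theta),\qquad \mathcal L(\theta)=\sum_{j=1}^n\sum_{e\in E_j}\log\mathbb P_\theta(e). \tag{3}$$
This is the order-$M$ estimator of Khetan and Oh, restricted to the top of each resolved report. We use the following result of theirs.

**Remark 2.1** (Khetan and Oh, 2016). For every edge $e$, the function $\log\mathbb P_\theta(e)$ is concave in $\theta$.

The gradient has a convenient form. Let $h(x)=x/(e^x-1)$. On $[0,\infty)$ this function is convex, decreasing and $\frac12$-Lipschitz, and $|h(x)-1+x/2|\le x^2/12$. Let $\tau$ be a random variable with density proportional to the integrand in (2).

For $i\in T$, the derivative of $\log\mathbb P_\theta(e)$ in $\theta_i$ is $a_i=\mathbb E_\tau h(\lambda_i\tau)$. The derivatives for $i\in B$ are proportional to $\lambda_i$, and all derivatives sum to zero. Hence
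$$\langle\nabla\log\mathbb P_\theta(e),v\rangle=\sum_{i\in T}a_i(v_i-\bar v_B),\qquad \bar v_B=\frac1{\lambda_B}\sum_{i\in B}\lambda_iv_i. \tag{4}$$
The logarithmic derivative of the density of $\tau$ is $\psi(t)/t$, where $\psi(t)=\sum_{i\in T}h(\lambda_it)-\lambda_Bt$. Integration by parts gives
$$\mathbb E_\tau\psi(\tau)=-1,\qquad \mathbb E_\tau[\tau\psi(\tau)]=-2\,\mathbb E_\tau\tau. \tag{5}$$
In particular,
$$\lambda_B\mathbb E_\tau\tau=1+\sum_{i\in T}a_i\le m+1,\qquad \lambda_B^2\,\mathbb E_\tau\tau^2\le(m+1)(m+2). \tag{6}$$

**Notations.** The letters $c,C$ and the symbol $O(\cdot)$ denote positive constants that depend at most on $b$ and may change between lines. We put $q=p+M-1$. Every retained block lies in the top $q$ positions. By (1), every retained edge has $|B|\ge\kappa/4+1$, so $c\kappa\le\lambda_B\le C\kappa$ on $\Omega_b$. We write $\mathbf e_i$ for a standard basis vector.

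## 3 Comparison graph

The offer sets enter through the Laplacian used by Khetan and Oh, with effective sample size $p$ per user:
$$L=\sum_{j=1}^nL_j,\qquad L_j=\frac{p}{\kappa(\kappa-1)}\sum_{i<i'\in S_j}(\mathbf e_i-\mathbf e_{i'})(\mathbf e_i-\mathbf e_{i'})^\top .$$
Its trace is $np$. Let $\lambda_2(L)$ be its second smallest eigenvalue and $L^\dagger$ its pseudoinverse. The rescaled spectral gap is
$$\alpha=\frac{(d-1)\lambda_2(L)}{np}\in[0,1].$$
In the *canonical scenario*, where every user is offered all $d$ items, we have $\alpha=1$. Neither $L$ nor $\alpha$ depends on the cutting rules.

## 4 Main Results

### 4.1 Upper bound on the error of rank-breaking

**Theorem 4.1.** *There are $\varepsilon_0\in(0,1)$ and $C$, depending only on $b$, with the following property. Suppose that $\varepsilon\le\varepsilon_0$ and $\alpha n\kappa\ge Cd\log d$. Then for all $\theta^*\in\Omega_b$ and all rules in $\mathcal C(M,p,\varepsilon)$, the estimator (3) satisfies*
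$$\frac1d\,\mathbb E\|\hat\theta-\theta^*\|^2\ \le\ \frac C\alpha\Big(\frac d{np}+\frac M{p^2}+\frac\varepsilon p\Big).$$

The first term is the usual sampling error, and the second is the price of self-selection. The third shows that users may fail to resolve their rankings with probability of order $M/p$, in any way they choose, without changing the rate. Ties may contain a constant fraction of the offer set. For the rating scales of Section 1, the bound is of order $(d/(n\kappa)+1/\kappa)/\alpha$.

### 4.2 Lower bound on all estimators

For $A\subset[d]$ and $\delta>0$, let $\theta^\delta=-\delta\big(\mathbf 1_A-\frac{|A|}d\mathbf 1\big)$.

**Theorem 4.2.** *Suppose that there are at most $e^{\kappa/M}$ distinct offer sets, or that $M\le12$. There are an absolute constant $c_0>0$ and a set $A$ of size $\lceil d/M\rceil$ with the following property. In each case below, there are rules in $\mathcal C(M,p,\varepsilon)$ for $\theta^*=0$, and rules in the same class for $\theta^*=\theta^\delta$, under which the reports have exactly the same distribution.*

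1. *$\varepsilon=0$ and $\delta\le c_0M/\kappa$.*
2. *$\varepsilon=\eta e^{-p/M}$ and $\delta\le c_0\eta M/p$, for any $\eta\in(0,1]$.*
3. *$\varepsilon=0$ and $\delta\le c_0M/(\kappa\log\kappa)$. In this case all blocks, down to the bottom of the ranking, can be taken to have size at most $M$.*

Case 3 with $M=2$ shows that the freedom to tie disjoint adjacent pairs already destroys identifiability, on every design. Combining the two theorems gives the minimax rate.

**Corollary 4.3.** *Let the offer sets satisfy the hypotheses of Theorems 4.1 and 4.2, with $\alpha\ge\alpha_0>0$ and $np\ge d$. Let $\varepsilon\le\varepsilon_0M/(2p)$. If either $p\ge\kappa/4$ or $\varepsilon\ge\frac12\varepsilon_0e^{-p/M}$, then*
$$\mathcal R(M,p,\varepsilon)\ \asymp\ \frac d{np}+\frac M{p^2},$$
*with constants depending only on $b$ and $\alpha_0$. The estimator (3) attains this rate.*

In particular, in the canonical scenario with $p\ge d/4$, $\varepsilon=0$ and $n\ge C\log d$, the minimax risk is of order $1/n+M/d^2$.

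The rate stops improving at $n\asymp dp/M$ users. Beyond that point, a survey must ask for deeper or finer reports to do better. The gain of $\sqrt M$ over the naive guess $M/p$ holds only on average over items. In the setting of the corollary, the two parameters of Theorem 4.2 differ by order $M/p$ on a fraction $1/M$ of the items.

We do not obtain matching bounds in three situations:

- When $p\ll\kappa$ and $\varepsilon$ is exactly zero, our lower bound on the floor is only $cM/\kappa^2$.
- When all blocks must be small, a factor $\log^2\kappa$ separates the bounds.
- When $M>12$, designs with more than $e^{\kappa/M}$ distinct offer sets are not covered by Theorem 4.2.

### 4.3 Computational and statistical tradeoff

Summing over the orders of a block takes $m!$ terms, and (2) requires numerical integration. A cheaper option is the approximation of Efron (1977) for tied survival times, which replaces $\log\mathbb P_\theta(e)$ by
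$$\sum_{i\in T}\theta_i-\sum_{l=1}^m\log\Big(\lambda_B+\frac lm\lambda_T\Big),\qquad \lambda_T=\sum_{i\in T}\lambda_i. \tag{7}$$
The resulting objective is concave. With running sums, it and its gradient take $O(n\kappa)$ operations, whatever the value of $M$.

**Theorem 4.4.** *If $M^3p^2\le\kappa^4$, and in particular if $M\le\kappa^{2/3}$, then Theorem 4.1 also holds with (7) in place of $\log\mathbb P_\theta(e)$ in (3).*

The finite-sample theorem of Khetan and Oh requires blocks of size $O(\sqrt\kappa)$. Throughout that range and well beyond it, once users choose their own ties, exact edge probabilities improve the minimax rate of Corollary 4.3 by at most a constant factor.

## 5 Proofs

### 5.1 Proof of Theorem 4.1

Let $G_j^0$ be the gradient at $\theta^*$ of the log-likelihood of the unobserved list $(\sigma_j(1),\dots,\sigma_j(p))$. For a resolved report $\mathcal P$, let $G(\mathcal P)$ be the sum of $\nabla\log\mathbb P_{\theta^*}(e)$ over its retained edges. The first lemma compares the two, uniformly over the user's choices.

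**Lemma 5.1.** *We have $\mathbb EG_j^0=0$, and for every $v\in\mathbb R^d$,*
$$\mathbb E\langle G_j^0,v\rangle^2\le C\,v^\top L_jv,\qquad \mathbb E\max_{\mathcal P}\,\langle G(\mathcal P)-G_j^0,v\rangle^2\le C\,\frac Mp\,v^\top L_jv .$$
*The maximum is over all $(M,p)$-resolved reports consistent with $\sigma_j$.*

**Lemma 5.2.** *If $\varepsilon\le\varepsilon_0$, then with probability at least $1-de^{-c\alpha n\kappa/d}$ we have $-\nabla^2\mathcal L(\theta)\succeq cL$ for all $\theta\in\Omega_b$.*

Write $G=\nabla\mathcal L(\theta^*)=\sum_jG_j$, and let $\chi_j$ be the indicator that report $j$ is resolved. Since $G_j=0$ when $\chi_j=0$,
$$G_j=G_j^0+\chi_j(G_j-G_j^0)-(1-\chi_j)G_j^0 .$$
Lemma 5.1, the Cauchy–Schwarz inequality and $M\le2p$ give
$$\langle\mathbb EG_j,v\rangle^2\le C\Big(\frac Mp+\varepsilon\Big)v^\top L_jv,\qquad \operatorname{Cov}(G_j)\preceq CL_j .$$
The first bound yields $\langle\mathbb EG,v\rangle^2\le Cn(M/p+\varepsilon)\,v^\top Lv$. By independence, the second yields $\operatorname{Cov}(G)\preceq CL$. Therefore
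$$\mathbb E\,G^\top L^\dagger G\le Cd+Cn(M/p+\varepsilon). \tag{8}$$

Let $\Delta=\hat\theta-\theta^*$. On the event of Lemma 5.2,
$$0\le\mathcal L(\hat\theta)-\mathcal L(\theta^*)\le\langle G,\Delta\rangle-c\,\Delta^\top L\Delta .$$
Hence $\lambda_2(L)\|\Delta\|^2\le\Delta^\top L\Delta\le C\,G^\top L^\dagger G$. Since $d\lambda_2(L)\ge\alpha np$, inequality (8) gives the stated bound for the contribution of this event.

Off this event, $\|\Delta\|^2/d\le4b^2$. By the assumption on $n$, the probability of that is at most $e^{-c\alpha n\kappa/(2d)}\le Cd/(\alpha np)$. ∎

### 5.2 Proof of Lemma 5.1

Drop the index $j$ and put $\lambda_i=e^{\theta_i^*}$. For $f\in\mathbb R^S$, let $\|f\|_S^2=\kappa^{-1}\sum_{i\in S}f_i^2$. Adding a constant to $v$ changes none of the quantities in the lemma. We may therefore assume $\sum_{i\in S}v_i=0$, and then $v^\top L_jv\ge p\|v\|_S^2$.

**Martingales.** Let $R_k=\{\sigma(k),\dots,\sigma(\kappa)\}$ and $W_k=\sum_{i\in R_k}\lambda_i$. Define
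$$\xi_k(f)=f_{\sigma(k)}-\frac1{W_k}\sum_{i\in R_k}\lambda_if_i .$$
For fixed $f$ these are martingale differences. For $k\le q$ we have $W_k\ge c\kappa$, so
$$\mathbb E\,\xi_k(f)^2\le\mathbb Ef_{\sigma(k)}^2\le C\|f\|_S^2. \tag{9}$$
Since $\langle G^0,v\rangle=\sum_{k\le p}\xi_k(v)$, the claims about $G^0$ follow.

For integers $0\le w\le(p-1)/M$, define the window $J_w=(wM,(w+2)M]\cap[q]$. There are at most $\kappa/M$ windows. Let $N_w(f)$ be the maximum of $|\sum_{k\in J}\xi_k(f)|$ over intervals $J\subseteq J_w$, and set
$$V_w(f)=N_w(f)+\int_{e^{-b}}^{e^b}N_w\big(f\,\mathbf 1\{\lambda>z\}\big)\,dz .$$
Products of vectors are taken entrywise. By Doob's and Minkowski's inequalities,
$$\mathbb EV_w(f)^2\le CM\|f\|_S^2. \tag{10}$$

For a smooth function $\phi$ on $[e^{-b},e^b]$, write $\|\phi\|_{C^1}=\max(\sup|\phi|,\sup|\phi'|)$. We have $\phi(\lambda_i)=\phi(e^{-b})+\int\phi'(z)\mathbf 1\{\lambda_i>z\}\,dz$. Hence, for every interval $J\subseteq J_w$,
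$$\Big|\sum_{k\in J}\xi_k\big(f\phi(\lambda)\big)\Big|\le\|\phi\|_{C^1}V_w(f). \tag{11}$$
This inequality holds pathwise, so $\phi$ and $J$ may depend on the whole ranking.

**One block.** Consider a retained edge $e=(B,T)$ whose block occupies positions $(s,s+m]$. It lies in $J_w$ for $w=\lfloor s/M\rfloor$. In this step, sums over $k$ range over $(s,s+m]$. Put
$$t_k=\sum_{s<l\le k}\frac1{W_l},\qquad t_s=0,\qquad \tau_0=t_{s+m}\le\frac{Cm}\kappa,$$
and define
$$\Psi(f)=\sum_{i\in T}h(\lambda_i\tau_0)f_i-\tau_0\sum_{i\in B}\lambda_if_i .$$
We claim that
$$\Big|\Psi(f)-\sum_k\xi_k(f)\Big|\le\frac{Cm}\kappa\big(V_w(f)+\|f\|_S\big). \tag{12}$$

To prove this, let $\phi_k(z)=h(z\tau_0)e^{zt_k}$. Then $\|\phi_s-1\|_{C^1}\le Cm/\kappa$ and $\|\phi_l-\phi_{l-1}\|_{C^1}\le C/\kappa$. Expand
$$\phi_k-1=(\phi_s-1)+\sum_{s<l\le k}(\phi_l-\phi_{l-1})$$
and apply (11) to each term. This shows that $\sum_k\xi_k(f\phi_k(\lambda))$ is within $Cm\kappa^{-1}V_w(f)$ of $\sum_k\xi_k(f)$.

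Next we compute the coefficient of $f_i$ in $\sum_k\xi_k(f\phi_k(\lambda))$, using
$$\lambda_ie^{\lambda_it_l}/W_l=e^{\lambda_it_l}-e^{\lambda_it_{l-1}}+O(\kappa^{-2}).$$
For $i=\sigma(k)\in T$, the coefficient is
$$h(\lambda_i\tau_0)\Big(e^{\lambda_it_k}-\sum_{s<l\le k}\frac{\lambda_ie^{\lambda_it_l}}{W_l}\Big)=h(\lambda_i\tau_0)+O(m/\kappa^2).$$
For $i\in B$, it is
$$-h(\lambda_i\tau_0)(e^{\lambda_i\tau_0}-1)+O(m/\kappa^2)=-\lambda_i\tau_0+O(m/\kappa^2).$$
Since $\sum_i|f_i|\le\kappa\|f\|_S$, this proves (12).

Taking $f=\mathbf 1$, for which $\xi_k(\mathbf 1)=0$, we obtain
$$|\psi(\tau_0)|=|\Psi(\mathbf 1)|\le\frac{Cm}\kappa\big(V_w(\mathbf 1)+1\big). \tag{13}$$

We now show that $\tau$ is close to $\tau_0$. Since $\psi'\le-\lambda_B$, the identities (5) give
$$\lambda_B\mathbb E_\tau(\tau-\tau_0)^2\le-\mathbb E_\tau\big[(\tau-\tau_0)(\psi(\tau)-\psi(\tau_0))\big]=\tau_0+(2+\psi(\tau_0))\,\mathbb E_\tau(\tau-\tau_0).$$
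Solving this quadratic inequality, and using that $h$ is Lipschitz, we get
$$|a_i-h(\lambda_i\tau_0)|\le C\big(\mathbb E_\tau(\tau-\tau_0)^2\big)^{1/2}\le\frac C\kappa\big(\sqrt m+|\psi(\tau_0)|\big). \tag{14}$$

By (4),
$$\langle\nabla\log\mathbb P_{\theta^*}(e),v\rangle=\Psi(v)-\bar v_B\Psi(\mathbf 1)+\sum_{i\in T}\big(a_i-h(\lambda_i\tau_0)\big)(v_i-\bar v_B).$$
Here $|\bar v_B|\le C\|v\|_S$ and $\sum_{i\in T}|v_i-\bar v_B|\le C\kappa\|v\|_S$. By (12)–(14), the left side therefore differs from $\sum_k\xi_k(v)$ by at most
$$\frac{Cm}\kappa\big(V_w(v)+\|v\|_SV_w(\mathbf 1)\big)+\frac{C\sqrt M}\kappa\sum_{i\in T}\big(|v_i|+\|v\|_S\big).$$

**All blocks.** The retained blocks tile $(0,t]$ for some $t\in[p,q]$. The blocks assigned to any one window have total size at most $2M$. Hence $|\langle G(\mathcal P)-G^0,v\rangle|$ is at most
$$\max_{p\le t\le q}\Big|\sum_{p<k\le t}\xi_k(v)\Big|+\frac{CM}\kappa\sum_w\big(V_w(v)+\|v\|_SV_w(\mathbf 1)\big)+\frac{C\sqrt M}\kappa\sum_{k\le q}\big(|v_{\sigma(k)}|+\|v\|_S\big).$$
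This bound does not depend on $\mathcal P$. By Doob's inequality, (9) and (10), each of its three terms has root mean square at most $C\sqrt M\|v\|_S$. ∎

### 5.3 Proof of Lemma 5.2

By (2), $\log\mathbb P_\theta(e)=F(\theta_T,\log\lambda_B)$ for some function $F$. This function is concave, by Remark 2.1 applied with a single bottom item. Its derivative in the last argument is $-\sum_{i\in T}a_i$.

For a retained edge, Jensen's inequality and (6) give $a_i\ge h(\lambda_i\mathbb E_\tau\tau)\ge c$. The chain rule then yields
$$-v^\top\nabla^2\log\mathbb P_\theta(e)\,v\ \ge\ cm\;v^\top(\nabla^2\log\lambda_B)\,v\ \ge\ \frac{cm}{\kappa^2}\sum_{i<i'\in B}(v_i-v_{i'})^2. \tag{15}$$

Let $B_j^*$ consist of the last $\lceil\kappa/4\rceil$ items of $\sigma_j$. This set is contained in the bottom set of every retained edge, wherever the cuts are. The retained blocks of a resolved report have total size at least $p$. Thus $-\nabla^2\mathcal L(\theta)\succeq c\sum_jX_j$ on $\Omega_b$, where
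$$X_j=\chi_j\,\frac p{\kappa^2}\sum_{i<i'\in B_j^*}(\mathbf e_i-\mathbf e_{i'})(\mathbf e_i-\mathbf e_{i'})^\top .$$

Generating $\sigma_j$ by successive choices shows that, for distinct $i,i'\in S_j$,
$$\mathbb P(i,i'\in B_j^*)\ge\prod_{l=\lceil\kappa/4\rceil+1}^{\kappa}\Big(1+\frac{2e^{2b}}{l-2}\Big)^{-1}\ge\exp(-12e^{2b}).$$
Let $\varepsilon_0$ be half of the right side. Then $\mathbb P(\chi_j=1\text{ and }i,i'\in B_j^*)\ge\varepsilon_0$, so $\mathbb EX_j\succeq cL_j$. Also $\|X_j\|\le p/\kappa$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. Take independent positive semidefinite matrices of dimension at most $d$ and norm at most $R$, whose expected sum is at least $\mu I$. Then their sum is at least $\mu I/2$ with probability at least $1-de^{-\mu/(8R)}$.

Apply this to $(L^\dagger)^{1/2}X_j(L^\dagger)^{1/2}$ on $\mathbf 1^\perp$, with $\mu=c$ and $R=p/(\kappa\lambda_2(L))\le d/(\alpha n\kappa)$. ∎

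### 5.4 Proof of Theorem 4.2

All constants in Sections 5.4–5.6 are absolute.

**Marked items.** We choose $A$ so that $|A\cap S_j|\le12\kappa/M$ for every $j$. If $M\le12$, this is automatic. Otherwise take $A$ uniformly at random among sets of size $\lceil d/M\rceil$. With $t=\lceil12\kappa/M\rceil$,
$$\mathbb P(|A\cap S_j|\ge t)\le\binom\kappa t\Big(\frac2M\Big)^t\le(e/6)^t\le e^{-9\kappa/M},$$
so a union bound gives a suitable $A$. Call its items *marked*.

Since users are independent, it suffices to treat one offer set, with $K\le12\kappa/M$ marked items. The *pattern* of a ranking is the list $y=(y_1<\dots<y_K)$ of positions of the marked items. We also regard it as a subset of $[\kappa]$. For $s\in[0,1]$, let $P_s$ and $E_s$ refer to the model in which marked items have rate $e^{-s}$ and the others have rate $1$. Given the pattern, the orders of the marked and of the unmarked items are independent and uniform.

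**Reduction to a coupling.** Put $r=\max(1,\lfloor M/4\rfloor)$, so that $M/8\le r\le M/2$ and $r\le\kappa/8$. Call $U\subseteq[K]$ *sparse* if it contains no two consecutive integers. For sparse $U$, let $\mathcal N_U(y)$ be the set of patterns $y'$ such that
$$0\le y'_k-y_k\le r\,\mathbf 1\{k\in U\}\quad\text{for all }k .$$
Say that $y$ *reaches* $z$ if $y'\cap[q]=z\cap[q]$ for some sparse $U$ and some $y'\in\mathcal N_U(y)$.

Suppose that $y$ reaches $z$. The intervals $[y_k,y'_k]$, $k\in U$, are disjoint because $U$ is sparse, and each has at most $r+1\le M$ elements. Complete them with singletons to a partition of $[\kappa]$. Keep the parts that meet $[p]$, all of which lie in $[q]$, and merge the others. Every part now contains equally many elements of $y$ and of $z$.

Fill both patterns with the same uniformly random orders of the marked and unmarked items. The two rankings then give the same $(M,p)$-resolved report. In case 3 we replace $q$ by $\kappa$ throughout and do not merge.

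It is therefore enough to couple $y\sim P_0$ and $z\sim P_\delta$ so that $y$ reaches $z$ with probability at least $1-\varepsilon$. On the remaining event, the common report is a single block. The two cutting rules are the conditional laws of the common report given each of the two rankings.

By Strassen's theorem (Strassen, 1965), which on a finite set is the max-flow min-cut theorem, such a coupling exists if every family $\mathcal F$ of patterns satisfies
$$P_\delta(\mathcal F)\le P_0(y\text{ reaches some }z\in\mathcal F)+\varepsilon. \tag{16}$$

**Two lemmas.** The first expresses the change of $P_s$ as a flow along short steps. A *$k$-step* is a pair of patterns $(y,y')$ with $y'=y+x\mathbf e_k$ and $1\le x\le r$. Define
$$\omega_k(y)=k+\frac\kappa r\sum_{t=1}^{y_k}\frac1{\kappa-t+1}.$$

**Lemma 5.3.** *For each $s\in[0,1]$ there are nonnegative measures $Q_k$ on $k$-steps, $k\in[K]$, such that for every function $g$ of the pattern,*
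$$\frac d{ds}E_sg=\sum_{k=1}^K\sum_{(y,y')}Q_k(y,y')\big(g(y')-g(y)\big).$$
*Both marginals of $Q_k$ are bounded pointwise by $C\omega_kP_s$.*

The second lemma concerns a growing random sparse set $U_u$, $0\le u\le1$. Give each $k\in[K]$ an independent rate-one exponential clock, and start from $U_0=\emptyset$. Call $k$ *free* if none of $k-1,k,k+1$ is in the current set. Add $k$ when its clock rings, provided that it is free at that moment.

For a function $f$ of the pattern, define $f_U(y)=\max_{y'\in\mathcal N_U(y)}f(y')$ and
$$g_u(y)=\mathbb Ef_{U_u}(y),\qquad I_k(y)=\mathbb E\Big[\big(f_{U_u\cup\{k\}}(y)-f_{U_u}(y)\big)\mathbf 1\{k\text{ is free for }U_u\}\Big]\ge0 .$$
Put $I_0=I_{K+1}=0$.

**Lemma 5.4.** *We have $\partial_ug_u=\sum_kI_k$. For every $k$-step $(y,y')$,*
$$g_u(y')-g_u(y)\le C\big(I_k(y)+I_{k-1}(y')+I_k(y')+I_{k+1}(y')\big).$$

**Interpolation.** Fix $\mathcal F$. Let $f(y)$ be the indicator that $y\cap[q]=z\cap[q]$ for some $z\in\mathcal F$. Put $s=(1-u)\delta$ and $\Phi(u)=E_sg_u$. Then $\Phi(0)\ge P_\delta(\mathcal F)$, and $\Phi(1)$ is at most the probability on the right side of (16). So it suffices to show that $\Phi'\ge-\varepsilon$. By the two lemmas,
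$$\Phi'(u)=\sum_kE_sI_k-\delta\sum_k\Gamma_k,\qquad \Gamma_k=\sum_{(y,y')}Q_k(y,y')\big(g_u(y')-g_u(y)\big). \tag{17}$$

*Case 3.* We have $\omega_k\le C(\kappa/M)\log\kappa$ everywhere. The two lemmas give
$$\sum_k\Gamma_k\le C\,\frac{\kappa\log\kappa}M\sum_kE_sI_k .$$
Hence $\Phi'\ge0$ if $c_0$ is small enough.

*Cases 1 and 2.* A $k$-step with $y_k\ge q+2$ changes no $f_U$. Indeed, $f$ sees only the positions in $[q]$, and any move that carries a marked item out of $[q]$ can be stopped at position $q+1$.

All other $k$-steps satisfy $y_k<y'_k\le p+M+r\le7\kappa/8$. At both of their ends, $\omega_k\le k+Cp/M$. Using either Lemma 5.4 or the bound $0\le g_u\le1$, we obtain
$$\Gamma_k\le C\Big(k+\frac pM\Big)\min\Big\{E_s\big[I_{k-1}+I_k+I_{k+1}\big],\ P_s(y_k\le q+1)\Big\}. \tag{18}$$
Since $k+p/M\le13\kappa/M$, the first bound in (18) gives $\Phi'\ge0$ in case 1.

In case 2, let $k_0=144e^3p/M$. For small $c_0$, the first bound in (18) shows that $\delta\sum_{k\le k_0}\Gamma_k\le\sum_kE_sI_k$. Each of the first $q+1\le3p$ positions is marked with conditional probability at most $4K/\kappa\le48/M$. So for $k>k_0$,
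$$P_s(y_k\le q+1)\le\binom{3p}k\Big(\frac{48}M\Big)^k\le\Big(\frac{144ep}{Mk}\Big)^k\le e^{-2k}.$$
The second bound in (18) now gives $\sum_{k>k_0}\Gamma_k\le Ce^{-p/M}$. Since $\delta\le2c_0\eta$, equation (17) yields $\Phi'\ge-\eta e^{-p/M}$ for small $c_0$. ∎

### 5.5 Proof of Lemma 5.3

Let $Z_1<\dots<Z_K$ be the times of the marked items, and let $Z_0=0$. The spacings $D_i=Z_i-Z_{i-1}$ are independent exponentials with rates $\mu_i=(K-i+1)e^{-s}\le K$. We regard $g$ as a function of $Z$ and of the unmarked times, and suppress the latter from the notation. Differentiating the density gives
$$\frac d{ds}E_sg=\sum_{i=1}^KE_s\big[(\mu_iD_i-1)\,g(Z)\big]. \tag{19}$$

**Short delays.** Put $\rho=r/\kappa$, so that $K\rho\le6$. Let $D,X$ be independent exponentials with rate $\mu$. For bounded measurable $\phi$, we claim that
$$\mathbb E[(\mu D-1)\phi(D)]=\mathbb E[\phi(D+X)-\phi(D)]=\mathbb E\Big[\lceil D/\rho\rceil\big(\phi(D+(X\wedge\rho))-\phi(D)\big)\Big]. \tag{20}$$
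The first equality holds because $D+X$ has density $\mu^2te^{-\mu t}$.

For the second, cut the delay $X$ into pieces of length $\rho$, the last possibly shorter, and number them from $l=0$. Let $\varphi(t)=\mathbb E\,\phi(t+(X\wedge\rho))-\phi(t)$. By memorylessness, piece $l$ contributes
$$e^{-\mu l\rho}\,\mathbb E\varphi(D+l\rho)=\mathbb E[\mathbf 1\{D>l\rho\}\varphi(D)].$$
Summing over $l$ proves (20).

Fix $i$, and let $X$ be an independent exponential with rate $\mu_i$. For $i\le k\le K+1$, obtain $Z^{(k)}$ from $Z$ by delaying $Z_k,\dots,Z_K$ by $X\wedge\rho$. Thus $Z^{(K+1)}=Z$. By (20), the $i$th term of (19) equals
$$\sum_{k=i}^KE_s\Big[\lceil D_i/\rho\rceil\big(g(Z^{(k)})-g(Z^{(k+1)})\big)\Big].$$

Passing from $Z^{(k+1)}$ to $Z^{(k)}$ delays only the $k$th marked item, and that item passes only unmarked items. Split the resulting change of pattern into $k$-steps of length $r$, the last possibly shorter. Define $Q_k(y,y')$ as the sum over $i\le k$ of
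$$E_s\big[\lceil D_i/\rho\rceil\,\mathbf 1\{(y,y')\text{ is one of these steps}\}\big].$$
The identity in the lemma follows by telescoping.

**The marginals.** For $k\le K$, the configuration $Z^{(k)}$ arises by adding at most $\rho$ to the single spacing $D_k$. A change of variables therefore gives, for every nonnegative function $H$ and every $i\le k\le K+1$,
$$E_s\big[\lceil D_i/\rho\rceil H(Z^{(k)})\big]\le e^{K\rho}\,E_s\big[(1+D_i/\rho)H(Z)\big]. \tag{21}$$
Summed over $i\le k$, the factors $1+D_i/\rho$ give $k+Z_k/\rho$.

We need two further facts about $P_s$.

First, condition on the pattern $y$. The gaps between consecutive times of all $\kappa$ items are then independent exponentials, and the $t$th gap has rate between $(\kappa-t+1)/e$ and $\kappa$. Hence
$$E_s[k+Z_k/\rho\mid y]\le e\,\omega_k(y).$$
Moreover, the number of times in $(Z_k,Z_k+\rho]$ is conditionally independent of $Z_k$. It is stochastically dominated by a Poisson variable $N$ with mean $\kappa\rho=r$.

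Second, $P_s(y)$ does not decrease when a marked item moves later past an unmarked one. In the PL product formula, this swap changes only one denominator, and it replaces $W-e^{-s}$ by $W-1$ for some $W$. The weight $\omega_k$ does not decrease under such a move either.

Suppose that a pattern $z$ is the source of step number $l\ge0$. Then $Z^{(k+1)}$ has pattern $y=z-lr\mathbf e_k$, and more than $lr$ of its times lie in $(Z_k,Z_k+\rho]$. By (21) and the two facts, the mass of this event is at most
$$C\omega_k(y)P_s(y)\,\mathbb P(N>lr)\le C\omega_k(z)P_s(z)\,\mathbb P(N>lr).$$
Since $\sum_{l\ge0}\mathbb P(N>lr)\le2$, the first marginal of $Q_k$ is at most $C\omega_kP_s$.

The target of a step is either the source of the next step or the pattern of $Z^{(k)}$. We have just bounded the first possibility. By (21), the second also contributes at most $C\omega_kP_s$. ∎

### 5.6 Proof of Lemma 5.4

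If $k$ is free, its clock has not yet rung, so it is added at rate one. This gives $\partial_ug_u=\sum_kI_k$.

We next show that, for sparse $U$, $l\in U$ and $u\le1$,
$$\mathbb P(U_u=U)\le e^3\,\mathbb P(U_u=U\setminus\{l\}). \tag{22}$$
On the event $U_u=U$, neither $l-1$ nor $l+1$ was ever added. So the process run with the clocks of $l-1,l,l+1$ switched off ends at $U\setminus\{l\}$. That event is independent of these three clocks. With probability at least $e^{-3}$, none of them rings by time $u$, and then the two processes agree. This proves (22).

Let $(y,y')$ be a $k$-step, and put $U^-=U\setminus\{k-1,k,k+1\}$. Then $\mathcal N_{U^-}(y')\subseteq\mathcal N_{U^-\cup\{k\}}(y)$, so
$$f_U(y')-f_U(y)\le\big[f_U(y')-f_{U^-}(y')\big]+\big[f_{U^-\cup\{k\}}(y)-f_{U^-}(y)\big].$$
Split the first bracket by removing the elements of $U\setminus U^-$, of which there are at most two, one at a time.

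Every term on the right now has the form $f_{U'\cup\{l\}}-f_{U'}$, where $|l-k|\le1$ and $l$ is free for $U'$. The term evaluated at $y$ has $l=k$. By (22), $\mathbb P(U_u=U)\le e^6\,\mathbb P(U_u=U')$. Each $U'$ arises from at most five sets $U$, since $U$ and $U'$ agree outside $\{k-1,k,k+1\}$. Averaging over $U=U_u$ proves the lemma with $C=5e^6$. ∎

### 5.7 Proof of Corollary 4.3

The upper bound is Theorem 4.1.

For the term $M/p^2$, apply case 1 of Theorem 4.2 if $p\ge\kappa/4$, and case 2 with $\eta=\varepsilon_0/2$ otherwise. In either case we may take $\delta=cM/p\le b$, so that $\theta^\delta\in\Omega_b$. The data have the same law under $0$ and under $\theta^\delta$. Hence, under one of the two, any estimator has risk at least
$$\frac{\|\theta^\delta\|^2}{4d}=\frac{\delta^2}4\cdot\frac{|A|}d\Big(1-\frac{|A|}d\Big)\ge\frac{\delta^2}{12M}\ge\frac{cM}{p^2}.$$

The term $d/(np)$ follows from a standard argument. Let every user report her top $p$ items as singletons, followed by one block. The Fisher information $\mathcal I$ of the data has trace at most $np$, since each successive choice contributes at most one.

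Draw $\vartheta_1,\dots,\vartheta_d$ independently from the density proportional to $\cos^2(\pi t/b)$ on $[-b/2,b/2]$. Let $\theta^*\in\Omega_b$ be $\vartheta$ minus its mean. Then
$$\|\hat\theta-\theta^*\|^2\ge\frac1{2d}\sum_{i\ne i'}(\hat\theta_i-\hat\theta_{i'}+\vartheta_{i'}-\vartheta_i)^2 .$$
The van Trees inequality (Gill and Levit, 1995) states that the Bayes squared error for a scalar parameter is at least the reciprocal of the average Fisher information plus the information of the prior. Apply it to $\vartheta_i$ given the other coordinates, and average using Jensen's inequality. Each summand has expectation at least $1/(\mathbb E\mathcal I_{ii}+C)$. A second use of Jensen's inequality bounds the risk below by $cd/(np+d)\ge cd/(2np)$. ∎

### 5.8 Proof of Theorem 4.4

It suffices to prove Lemmas 5.1 and 5.2 for the objective (7).

The Hessian of each of the $m$ logarithms in (7) is the covariance form of a probability vector that gives mass at least $c/\kappa$ to every item of $B$. So the final bound in (15) holds, and Lemma 5.2 follows as before.

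The gradient of (7) has the form (4), with $a_i$ replaced by
$$\tilde a_i=1-\lambda_i\sum_{l=1}^m\frac{l/m}{\lambda_B+(l/m)\lambda_T}=1-\frac{\lambda_i(m+1)}{2\lambda_B}+O(m^2/\kappa^2).$$
By (6) and the expansion of $h$,
$$a_i=1-\tfrac12\lambda_i\mathbb E_\tau\tau+O(m^2/\kappa^2).$$
In particular $a_i=1+O(m/\kappa)$, so (6) gives $\mathbb E_\tau\tau=(m+1)/\lambda_B+O(m^2/\kappa^2)$. Therefore $|a_i-\tilde a_i|\le CM^2/\kappa^2$.

For every resolved report, the two gradients thus differ in the direction $v$ by at most
$$\frac{CM^2}{\kappa^2}\sum_{k\le q}\big(|v_{\sigma(k)}|+\|v\|_S\big).$$
By (9), this has root mean square at most $CpM^2\kappa^{-2}\|v\|_S$. That is at most $C\sqrt M\|v\|_S$ when $M^3p^2\le\kappa^4$. Hence Lemma 5.1 holds as well. ∎
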